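# Sharp rank bounds for the QR iteration on companion forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside a band, the QR iterates of a CMV–like companion matrix agree with a matrix of rank two. We prove that, for almost all complex polynomials of degree $n\ge5$ and generic shifts, this rank cannot be lowered by any $n\times n$ linearization computed from the coefficients by arithmetic operations and radicals, in any orthonormal basis. If complex conjugation is also allowed, the optimal rank is one. For monic $d\times d$ matrix polynomials of degree at least $8d^2-10d+7$, and linearizations that remain valid at some scalar multiple of the identity, the two optimal ranks are $2d$ and $d$.

## 1. Introduction

Two choices govern the cost of a QR–based rootfinder. The first is the matrix that represents the polynomial: Frobenius, Fiedler, colleague and secular matrices are all in use. The second is the shape given to that matrix before the iteration starts. Together they determine the rank of the fill–in that appears in the upper triangular part. This paper asks how small that rank can be when both choices are free.

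For the Frobenius matrix in Hessenberg form, Bini, Daddi and Gemignani [8] described the fill–in by three rank–one matrices. Bevilacqua, Del Corso and Gemignani [5, 6] replaced the Hessenberg form by a CMV–like one, following the treatment of unitary matrices in [9]. Their iterates consist of a band and a rank–two part, so four vectors suffice, and they name the block case as an obstacle for the earlier methods. Hermitian plus rank–one linearizations also lead to rank two [10, 13]. Factored representations and corrections of higher rank are treated in [2, 7].

All these results are upper bounds. The closest lower bounds known to us are those of Del Corso, Poloni, Robol and Vandebril [11], who determine the least rank of a correction that makes a *given* matrix unitary or Hermitian. They leave open whether another linearization, or another mechanism that preserves low rank, could do better.

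We consider every linearization whose entries are obtained from the coefficients by arithmetic operations and root extractions. For almost every complex polynomial of degree $n\ge5$, we show that the $2\times2$ upper right corner of every Schur form of such a matrix is nonsingular. The same holds for the QR iterates after $n-1$ generic shifts, in any starting basis. Thus the rank found in [6] is optimal, and widening the band does not help until the band reaches that corner. The threshold $n\ge5$ is sharp.

If conjugation is added to the operations, the optimal rank drops to one. For $d\times d$ matrix polynomials the two optimal ranks are $2d$ and $d$. Here we assume that the degree is at least $8d^2-10d+7$ and that the linearization is valid at some polynomial $p(z)I_d$. The lower bounds are the main contribution. The forms that attain them are block versions of the constructions in [6] and, with conjugation, in [1].

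The proof turns a small fill–in into an algebraic constraint. Galois symmetry first shows that the matrix is almost normal in the sense of [3, 4]. If the rank is below $2d$, the associated discriminant curve, a notion due to Livšic [16], has a component that defines a circle, and all the eigenvalues lie on one side of it. Without conjugation this circle cannot follow the eigenvalues as the coefficients vary, which gives a contradiction.

Section 2 defines the class of linearizations and collects the algebraic tools. Section 3 derives the structural constraint. Section 4 applies it to the QR iteration and gives the optimal forms. Section 5 lists what remains open.

## 2. Preliminaries

Let $P(z)=z^mI_d+P_{m-1}z^{m-1}+\dots+P_0$, regarded as a point of $\mathbb C^{md^2}$, and let $n=md$. Its Frobenius matrix is

$$
C(P)=\begin{bmatrix}-P_{m-1}&\cdots&-P_1&-P_0\\ I_d&&&0\\ &\ddots&&\vdots\\ &&I_d&0\end{bmatrix}.
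$$

**Definition 2.1.** A *companion form* is a map $P\mapsto A(P)\in\mathbb C^{n\times n}$ on a connected open set $\mathcal D\subset\mathbb C^{md^2}$ with the following properties.

1. $A(P)$ is computed from $P$ and complex constants by a fixed finite sequence of arithmetic operations, root extractions and conjugations. No divisor or radicand vanishes on $\mathcal D$, and every root is a continuous branch.
2. $A(P)$ is similar to $C(P)$ for all $P\in\mathcal D$.
3. $\mathcal D$ contains a polynomial of the form $p(z)I_d$.

The form is *holomorphic* if no conjugation is used.

A companion form is real analytic on $\mathcal D$. Condition 3 is automatic for $d=1$. For $d>1$ it excludes, for example, the scalar companion matrix of $\det P$. Frobenius, Fiedler, colleague and comrade matrices, and secular matrices with fixed nodes, are holomorphic forms. So are their transforms by similarities that depend rationally on $P$, on any domain satisfying Condition 3.

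The shifted QR iteration is

$$
A_s-\rho_sI_n=Q_sR_s,\qquad A_{s+1}=Q_s^HA_sQ_s,\qquad s\ge0. \tag{2.1}
$$

We assume that no shift is an eigenvalue. We say that $M$ has *rank $r$ outside a band of width $b$* if its entries with $j-i\ge b$ agree with those of a matrix of rank at most $r$. The *$\kappa$–corner* of $M$ is $M(1:\kappa,\,n-\kappa+1:n)$. If it is nonsingular, then $r\ge\kappa$ whenever $b\le n-2\kappa+1$. Every block containing the corner then has rank at least $\kappa$, so quasiseparable representations obey the same bound.

A submatrix is *off–diagonal* if its row and column index sets are disjoint. For a diagonalizable $A$, let $\mu(A)$ be the largest rank of an off–diagonal submatrix of $V^{-1}A^HV$, over all nonsingular eigenvector matrices $V$ of $A$.

A *field of constants* is a countable, algebraically closed subfield $\mathbb F\subset\mathbb C$ that is closed under conjugation. A tuple $t$ of complex numbers is *generic* over $\mathbb F$ if the entries of $t$ and $\bar t$ together are algebraically independent over $\mathbb F$. Almost every tuple is generic. Let $\mathbb L(t)$ be the smallest subfield of $\mathbb C$ that contains $\mathbb F(t,\bar t)$ and is closed under root extraction. It is countable and closed under conjugation.

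Field automorphisms of $\mathbb C$ act entrywise on matrices and preserve ranks. They need not commute with conjugation, so they can move $A$ and $A^H$ separately. We use two standard facts [15, Ch. VIII].

**(F1)** An isomorphism between countable subfields of $\mathbb C$ extends to an automorphism of $\mathbb C$. A number fixed by all automorphisms over a countable subfield belongs to that subfield.

**(F2)** Two extensions of $\mathbb F$ that are algebraically independent of each other are linearly disjoint. Hence two $\mathbb F$–embeddings of countable such extensions, with algebraically independent images, extend to a single automorphism of $\mathbb C$.

**Lemma 2.2.** *Let $n\ge5$, let $P$ be generic, and let $\lambda_1,\dots,\lambda_n$ be the roots of $\det P$. For any even permutations $\pi,\pi'$ there is an automorphism of $\mathbb C$ that fixes $\mathbb L(P)$ and sends $\lambda_a\mapsto\lambda_{\pi(a)}$ and $\bar\lambda_a\mapsto\bar\lambda_{\pi'(a)}$ for all $a$.*

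*Proof.* Let $Z$ be the $d\times d$ down–shift matrix and let $\deg q_i<m$. The determinant of $z^mI_d-Z+e_1[q_1(z),\dots,q_d(z)]$ is $z^{md}+q_1z^{m(d-1)}+\dots+q_d$, the general monic polynomial of degree $n$. The Galois group of a separable specialization embeds in the original group [15, Ch. VII]. Hence $\det P$ has group $\mathfrak S_n$ over $\mathbb F(P)$.

By (F2), $\det P$ and its conjugate together have group $\mathfrak S_n\times\mathfrak S_n$ over $\mathbb F(P,\bar P)$. Their group over $\mathbb L(P)$ is a normal subgroup with solvable quotient. It therefore contains the perfect group $\mathfrak A_n\times\mathfrak A_n$. Now apply (F1). ∎

We call these automorphisms *symmetries*. Note that $\mathfrak A_n$, $n\ge5$, is transitive on ordered pairs of disjoint subsets of given sizes, because the stabilizer of such a pair in $\mathfrak S_n$ contains a transposition.

## 3. Structural Constraints on a Linearization

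In this section $k=2d-1$ and

$$
m\ \ge\ k(2k-1)+4=8d^2-10d+7. \tag{3.1}
$$

This implies $m\ge5$, $m\ge2k+2$, $m>k^2$, $(m-2)d>2k$ and $md>4k$.

Let $p$ be a generic monic scalar polynomial of degree $m$ with roots $\lambda_1,\dots,\lambda_m$, and put $\mathbb L=\mathbb L(p)$. Let $A$ be a diagonalizable matrix with entries in $\mathbb L$ and characteristic polynomial $p^d$. Denote its eigenspaces by $\mathcal V_a$ and its spectral projectors by $\Pi_a$, and write $X=A^H$. The symmetries given by Lemma 2.2 for $p$ fix $A$ and $X$, and send $\Pi_a$ to $\Pi_{\pi(a)}$.

Theorem 3.4 bounds $\mu(A)$ from below. It requires three lemmas on the consequences of $\mu(A)\le k$. The first recovers a diagonal from off–diagonal minors, as is done in factor analysis [12].

**Lemma 3.1.** *If $\mu(A)\le k$, then $X=B+K$, where $B$ and $K$ have entries in $\mathbb L$ and*

$$
B=\sum_a\beta_a\Pi_a,\qquad d\le\operatorname{rank}K\le\mu(A).
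$$

*The numbers $\beta_a$ are distinct, and none of them is an eigenvalue of $X$.*

*Proof.* Partition matrices according to $\mathbb C^n=\bigoplus_a\mathcal V_a$, and write $X[T,S]$ for the block rows $T$ and block columns $S$. Let $r\le\mu(A)$ be the largest rank of $X[T,S]$ for disjoint $S,T$. A nonsingular submatrix of order $r$ meets at most $r$ block rows and $r$ block columns. By symmetry, $X[T,S]$ therefore has rank $r$ whenever $S$ and $T$ are disjoint and have at least $r$ elements each.

We construct a matrix $K$ of rank $r$ with the same off–diagonal blocks as $X$. If $r=0$, take $K=0$. Otherwise fix $a$, and take $S,T$ as above, not containing $a$. The matrices $X[T,S]$, $X[T,S\cup\{a\}]$ and $X[T\cup\{a\},S]$ all have rank $r$. Hence exactly one block $K_{aa}$, put in place of $X[a,a]$, gives $X[T\cup\{a\},S\cup\{a\}]$ rank $r$. By uniqueness, $K_{aa}$ does not change when $S$ or $T$ is enlarged. Since $m-1\ge2r+1$, any two such pairs $(S,T)$ are connected by adding and removing single indices. So $K_{aa}$ depends only on $a$, and this defines $K$.

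Fix $S$ with $|S|=r$. For $a\notin S$, the choice $T=S^c\setminus\{a\}$ shows that the columns of $K[S^c,a]$ lie in the range of $K[S^c,S]$. Thus the block rows $S^c$ of $K$ have rank $r$. Any $r+1$ rows of $K$ avoid some such $S$, so $\operatorname{rank}K=r$.

The matrix $K$ is the only one of rank $r$ with these off–diagonal blocks. Every automorphism over $\mathbb L$ permutes the $\Pi_a$ and fixes $X$, so it fixes $K$. By (F1), $K$ and $B=X-K$ have entries in $\mathbb L$.

The matrix $B$ leaves each $\mathcal V_a$ invariant. Suppose that it is not scalar on one of them. By symmetry it is then scalar on none, and each $\mathcal V_a$ has a basis beginning with two vectors $v_a,Bv_a$. In the resulting eigenvector basis, $B$ has the off–diagonal submatrix $I_m$. This gives $\mu(A)\ge m-r>k$, a contradiction. Hence $B=\sum_a\beta_a\Pi_a$, and a symmetry sends $\beta_a$ to $\beta_{\pi(a)}$.

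A symmetry with $\pi=\mathrm{id}$ can move any given $\bar\lambda_c$ while fixing every $\beta_a$. Therefore $\beta_a\ne\bar\lambda_c$ for all $a,c$. For $v\in\mathcal V_a$ we have $Kv=(X-\beta_aI)v$, so $K$ is injective on $\mathcal V_a$ and $r\ge d$. Finally, if two of the $\beta_a$ were equal, all would be equal by symmetry. Then $K=X-\beta_1I$ would be nonsingular, contrary to $r\le k<n$. ∎

**Lemma 3.2.** *If $\mu(A)\le k$, there is a Möbius transformation $\phi$, finite at the roots of $p$, such that $\operatorname{rank}(A^H-\phi(A))\le k$.*

*Proof.* We use Lemma 3.1 and put $r=\operatorname{rank}K$. Call $(x,y)$ *admissible* if $B^H-xI$ and $X-yI$ are nonsingular. For such a point set

$$
\mathcal Y_1(x)=(B^H-xI)^{-1}\operatorname{range}K^H,\qquad
\mathcal Y_2(y)=(X-yI)^{-1}\operatorname{range}K,
$$

and $\mathcal Y(x,y)=\mathcal Y_1(x)\cap\mathcal Y_2(y)$. The points $z_a=(\lambda_a,\beta_a)$ are admissible. For $v\in\mathcal V_a$ we have $(X-\beta_aI)v=Kv$ and $(B^H-\lambda_aI)v=-K^Hv$. Hence $\mathcal V_a\subset\mathcal Y(z_a)$.

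Let $\nu$ be the least dimension of $\mathcal Y(x,y)$. It is attained on a nonempty Zariski open set $\mathcal O$. We first prove that

$$
\dim\mathcal Y(z_a)\ge\nu+d,\qquad 1\le a\le m. \tag{3.2}
$$

Let $\mathcal Z$ be the sum of the spaces $\mathcal Y(x,y)$ with $(x,y)\in\mathcal O$. Choose $x_1,\dots,x_{r+1},y_0$ algebraically independent over $\mathbb L$. The spaces $\mathcal Y(x_i,y_0)$ all lie in $\mathcal Y_2(y_0)$, which has dimension $r$. So for some $j\le r$,

$$
\mathcal Y(x_{j+1},y_0)\subset\sum_{i\le j}\mathcal Y(x_i,y_0)\subset\mathcal Z':=\sum_{i\le j}\mathcal Y_1(x_i).
$$

On $\mathcal O$, the inclusion $\mathcal Y(x,y)\subset\mathcal Z'$ is a Zariski closed condition defined over $\mathbb L(x_1,\dots,x_j)$. It holds at a point whose coordinates are algebraically independent over that field, so it holds throughout $\mathcal O$. Thus $\dim\mathcal Z\le\dim\mathcal Z'\le r^2<m$.

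The space $\mathcal Z$ is invariant under the symmetries. If it met one $\mathcal V_a$ nontrivially, it would meet all of them and have dimension at least $m$. Hence $\mathcal Z\cap\mathcal V_a=\{0\}$. Letting $(x,y)\in\mathcal O$ tend to $z_a$ shows that $\mathcal Y(z_a)$ contains a $\nu$–dimensional subspace of $\mathcal Z$. This proves (3.2).

Let the columns of $U_1$ and $U_2$ be bases of the ranges of $K^H$ and $K$, and form the $n\times2r$ matrix

$$
N(x,y)=\big[\,(B^H-xI)U_2,\ \ (X-yI)U_1\,\big].
$$

Since $B^H$ commutes with $X$, the nullity of $N$ at an admissible point is $\dim\mathcal Y(x,y)$. Choose a minor $f(x,y)$ of order $2r-\nu$ that is not identically zero. It has degree at most $k$ in each variable. By (3.2), the corresponding submatrix has nullity at least $d$ at $z_a$. So $f$ vanishes to order at least $d$ at every $z_a$.

The reduced curve $f=0$ has total degree at most $2k$, and thus at most $k(2k-1)$ singular points. By (3.1), at least four of the $z_a$ are smooth points of it. Each of these lies on an irreducible factor that occurs in $f$ with exponent at least $d$. Let $g$ be the product of the distinct factors with such an exponent. Then $g^d$ divides $f$. Since $k<2d$, the polynomial $g$ has degree at most one in each variable.

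Consequently four rows of the $m\times4$ matrix with rows $[\lambda_a\beta_a,\lambda_a,\beta_a,1]$ are linearly dependent. By symmetry, any four rows are dependent. So some nonzero polynomial $c_1xy+c_2x+c_3y+c_4$ vanishes at all the $z_a$. It is not a product of polynomials in one variable, because the $\lambda_a$ are distinct and the $\beta_a$ are distinct. Its zero set is therefore the graph of a Möbius transformation $\phi$, and $B=\phi(A)$. ∎

So far $\phi$ may depend on both $p$ and $\bar p$. The next lemma separates the two dependences. It is here that the absence of conjugation enters.

**Lemma 3.3.** *Suppose that $\mu(A)\le k$ and that the entries of $A$ are algebraic over $\mathbb F(p)$. Then there exist*

- *a field of constants $\mathbb F'\supset\mathbb F$ over which $p$ is generic,*
- *a Möbius transformation $\psi$, finite at the roots of $p$, with coefficients algebraic over $\mathbb F'(p)$,*
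- *a nonsingular Hermitian matrix $J=\begin{bmatrix}\alpha&\gamma\\ \bar\gamma&\delta\end{bmatrix}$ with entries in $\mathbb F'$,*

*such that $M=\psi(A)$ satisfies*

$$
\operatorname{rank}\big(\alpha M^HM+\gamma M^H+\bar\gamma M+\delta I\big)\le k. \tag{3.3}
$$

*Proof.* To avoid poles we identify a matrix $Y$ with its graph $\{(Yv,v)\}\subset\mathbb C^2\otimes\mathbb C^n$. Möbius transformations act on subspaces through the factor $\mathbb C^2$. On $n$–dimensional subspaces, $\operatorname{dist}(\mathcal G,\mathcal G')=n-\dim(\mathcal G\cap\mathcal G')$ is a metric invariant under this action. For two matrices it is the rank of their difference. If $Y$ is diagonalizable, $\operatorname{dist}(\theta Y,Y)$ is the number of eigenvalues of $Y$, with multiplicity, that $\theta$ does not fix.

Choose a second polynomial $q$ such that $(p,q)$ is generic. Let $\mathbb F'$ be the algebraic closure of $\mathbb F(q,\bar q)$, and let $\Omega$ be that of $\mathbb F(p)$. Let $\iota_1$ be the identity of $\Omega$, and let $\iota_2$ be an $\mathbb F$–embedding of $\Omega$ that sends $p$ to $q$. Put $A^{(i)}=\iota_i(A)$, so that $A^{(1)}=A$ and $A^{(2)}$ has entries in $\mathbb F'$.

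Define $\bar\iota_j$ on $\bar\Omega$ by $\bar\iota_j(\bar w)=\overline{\iota_j(w)}$. By (F2), $\iota_i$ and $\bar\iota_j$ extend to one automorphism, which sends $(A,A^H)$ to $(A^{(i)},A^{(j)H})$. Applying it to Lemma 3.2, we obtain Möbius transformations $\phi_{ij}$ with

$$
\operatorname{rank}\big(\phi_{ij}(A^{(i)})-A^{(j)H}\big)\le k,\qquad i,j\in\{1,2\}. \tag{3.4}
$$

Each $\phi_{ij}$ is the only transformation that brings $A^{(i)}$ within distance $k$ of $A^{(j)H}$. Indeed, two of them would give $\theta\ne\mathrm{id}$ with $\operatorname{dist}(\theta A^{(i)},A^{(i)})\le2k$. But $\theta$ has at most two fixed points, so this distance is at least $(m-2)d>2k$.

Uniqueness has two consequences. By (F1), $\phi_{ij}$ is defined over the field generated by the entries of $A^{(i)}$ and $A^{(j)H}$. Also, taking adjoints in (3.4) gives $\phi_{ji}=\bar\phi_{ij}^{-1}$, where the bar conjugates the coefficients.

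Now let $\theta=\phi_{11}^{-1}\phi_{21}\phi_{22}^{-1}\phi_{12}$. The four inequalities (3.4) give $\operatorname{dist}(\theta A,A)\le4k<n$, so $\theta$ fixes some $\lambda_a$. Apply Lemma 2.2 to $p$ with $\mathbb F'$ as field of constants. The resulting symmetries fix $\theta$ and permute the roots transitively. Hence $\theta$ fixes all the roots, and $\theta=\mathrm{id}$.

With $\psi=\phi_{12}$ and $\omega=\phi_{22}^{-1}$, this says that $\phi_{11}=\bar\psi^{-1}\omega\psi$. Since $M^H=\bar\psi(A^H)$, we get

$$
\operatorname{dist}(\omega M,M^H)\le k .
$$

The transformation $\omega$ is defined over $\mathbb F'$ and satisfies $\bar\omega=\omega^{-1}$. After scaling its coefficients we can therefore write $\omega(z)=-(\bar\gamma z+\delta)/(\alpha z+\gamma)$, with $\alpha,\delta$ real and $\alpha\delta\ne|\gamma|^2$. The subspace $\omega M$ consists of the pairs $\big(-(\bar\gamma M+\delta I)v,\ (\alpha M+\gamma I)v\big)$. Such a pair lies in the graph of $M^H$ exactly when $v$ is in the kernel of the matrix in (3.3). The rank of that matrix is thus $\operatorname{dist}(\omega M,M^H)$. ∎

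**Theorem 3.4.** *Under the assumptions of this section, $\mu(A)\ge d$. If the entries of $A$ are also algebraic over $\mathbb F(p)$, then $\mu(A)\ge2d$.*

*Proof.* The first claim follows from Lemma 3.1. For the second, suppose that $\mu(A)\le k$, and let $H$ be the Hermitian matrix in (3.3). If $J$ were definite, $H$ would be definite and have rank $n$. So $J$ is indefinite, and

$$
h(x)=\alpha|x|^2+\gamma\bar x+\bar\gamma x+\delta
$$

takes both signs.

The eigenvalues $x_a=\psi(\lambda_a)$ of $M$ lie in the algebraic closure $\Omega'$ of $\mathbb F'(p)$. A Möbius transformation is determined by three values, so every $\lambda_a$ belongs to $\mathbb F'(\lambda_1,\lambda_2,\lambda_3,x_1,\dots,x_m)$. The $\lambda_a$ are algebraically independent over $\mathbb F'$. Hence at least $m-3\ge2$ of the $x_a$ are algebraically independent, say $x_1$ and $x_2$.

Complete $x_1,x_2$ to a transcendence basis of $\Omega'$ over $\mathbb F'$. Choose $t\in\mathbb C^m$ generic over $\mathbb F'$ with $h(t_1)>0>h(t_2)$. Let $\iota$ be an $\mathbb F'$–embedding of $\Omega'$ that sends this basis to $t$. By (F2), $\iota$ and $\bar\iota$ extend to one automorphism. It fixes $J$, sends $M$ to $M_*=\iota(M)$, and sends $M^H$ to $M_*^H$. Consequently

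$$
H_*=\alpha M_*^HM_*+\gamma M_*^H+\bar\gamma M_*+\delta I
$$

has rank at most $k$.

The matrix $M_*$ has $d$–dimensional eigenspaces for $t_1$ and $t_2$. If $M_*v=t_av$, then $v^HH_*v=h(t_a)\|v\|^2$. So $H_*$ has at least $d$ positive and $d$ negative eigenvalues. This contradicts $k<2d$. ∎

## 4. Rank Bounds for the QR Iteration and Optimal Forms

Theorem 3.4 concerns polynomials $p(z)I_d$. The following lemma carries it over to polynomials with simple eigenvalues.

**Lemma 4.1.** *Let $A(\cdot)$ be a companion form, and let $P_*=pI_d\in\mathcal D$, where $p$ has simple roots. Every eigenvector matrix of $A(P_*)$ is a limit of eigenvector matrices of matrices $A(P)$ with simple eigenvalues, as $P\to P_*$.*

*Proof.* Let $\mathcal V_a$ and $\Pi_a$ be the eigenspaces and spectral projectors of $A(P_*)$. For a matrix polynomial $\Delta$ of degree less than $m$ and real $\varepsilon$, set

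$$
\Lambda_a(\Delta)=\Pi_a\,\frac{\mathrm d}{\mathrm d\varepsilon}A(P_*+\varepsilon\Delta)\Big|_{\varepsilon=0},\qquad\text{restricted to }\mathcal V_a .
$$

We use the perturbation theory of a semisimple eigenvalue [14, Ch. II, §2.3]. The eigenvalues of $A(P_*+\varepsilon\Delta)$ near $\lambda_a$ are $\lambda_a+\varepsilon\eta+o(\varepsilon)$, where $\eta$ runs over the spectrum of $\Lambda_a(\Delta)$. If that spectrum is simple, the eigenvectors converge to those of $\Lambda_a(\Delta)$.

Substituting $z=\lambda_a+\varepsilon\eta$ in $\det(pI_d+\varepsilon\Delta)$ shows that the numbers $\eta$ are also the eigenvalues of $-\Delta(\lambda_a)/p'(\lambda_a)$. Hence

$$
\operatorname{tr}\Lambda_a(\Delta)^2=\operatorname{tr}\Delta(\lambda_a)^2/p'(\lambda_a)^2 .
$$

Suppose that all $\Lambda_a(\Delta)$ vanish. Applying this identity to $\Delta$, $\Delta'$ and $\Delta+\Delta'$ gives $\operatorname{tr}\big(\Delta(\lambda_a)\Delta'(\lambda_a)\big)=0$ for all $\Delta'$ and all $a$. So $\Delta$ vanishes at $m$ points, and $\Delta=0$.

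The real linear map $\Delta\mapsto(\Lambda_a(\Delta))_a$ is thus injective between spaces of real dimension $2md^2$, and hence onto. Choose $\Delta$ so that each $\Lambda_a(\Delta)$ is diagonal, with distinct entries, in the prescribed basis. ∎

**Theorem 4.2.** *Let $m\ge8d^2-10d+7$ and let $A(\cdot)$ be a companion form. Put $\kappa=2d$ if the form is holomorphic, and $\kappa=d$ otherwise. For almost every $P\in\mathcal D$ the following statements hold.*

1. *Every Schur form of $A(P)$ has a nonsingular $\kappa$–corner.*
2. *Let $A_0$ be any matrix unitarily similar to $A(P)$, and let $s\ge n-1$. For almost all shifts $(\rho_0,\dots,\rho_{s-1})$, the iterate $A_s$ of (2.1) has a nonsingular $\kappa$–corner.*

*In particular, none of these matrices has rank less than $\kappa$ outside a band of width at most $n-2\kappa+1$.*

*Proof.* Let $\mathbb F$ contain the constants used by the form. Let $\mathcal D_0\subset\mathcal D$ be the set where $\det P$ has simple roots. It is the complement in $\mathcal D$ of a complex hypersurface, so it is connected and has full measure. For $P\in\mathcal D_0$, write $Y(P)=V^{-1}A(P)^HV$, where $V$ is an eigenvector matrix of $A(P)$.

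By Condition 3 and the openness of $\mathcal D$, there is a generic $p$ with $pI_d\in\mathcal D$. The matrix $A(pI_d)$ satisfies the assumptions of Section 3, so Theorem 3.4 gives $\mu(A(pI_d))\ge\kappa$. By Lemma 4.1, $Y(P)$ has a nonzero off–diagonal minor of order $\kappa$ for all $P$ in some nonempty open subset of $\mathcal D_0$.

Take a generic $P$ in this subset. The symmetries of Lemma 2.2 fix $A(P)$ and $A(P)^H$, and they realize every even permutation of the eigenvalues. Therefore *all* off–diagonal minors of order $\kappa$ of $Y(P)$ are nonzero. The product of their squares does not depend on the order or scaling of the columns of $V$. It is a real analytic function on $\mathcal D_0$ that is not identically zero, so it is nonzero almost everywhere. Fix a point $P$ where it is nonzero, and write $A=A(P)$.

The rank of the lower left $\kappa\times\kappa$ block of a matrix is invariant under upper triangular similarities. Let $T=Q^HAQ$ be a Schur form. Then $V=QR$ is an eigenvector matrix of $A$ for some upper triangular $R$, and $T^H=R\,(V^{-1}A^HV)\,R^{-1}$. This proves statement 1.

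For statement 2, let $g(z)=\prod_{l<s}(z-\rho_l)$ and $G=g(A_0)$. Then $A_s=Q^HA_0Q$, where $G=QR$ is a QR factorization. So $A_s^H=R\,(G^{-1}A_0^HG)\,R^{-1}$. It suffices to study the lower left minor $\Phi(G)$ of order $\kappa$ of $G^{-1}A_0^HG$. This is a rational function on the algebra $\mathbb C[A_0]$, invariant under scaling of $G$. For $s\ge n-1$, the scalar multiples of the matrices $g(A_0)$ are dense in that algebra. Hence we only need one invertible $G\in\mathbb C[A_0]$ with $\Phi(G)\ne0$.

We use the classical convergence argument for the QR iteration [17, Ch. 8]. Let $V$ be an eigenvector matrix of $A_0$, and let $D$ be a positive diagonal matrix with strictly decreasing entries. Write $V^{-1}=LWR$, with $L$ unit lower triangular, $W$ a permutation matrix and $R$ upper triangular. The matrix $G_l=VD^lV^{-1}$ belongs to $\mathbb C[A_0]$. It equals $V(D^lLD^{-l})W$ times an upper triangular matrix. As $l\to\infty$, the first factor tends to the eigenvector matrix $VW$, for which the minor in question is nonzero. Thus $\Phi(G_l)\ne0$ for large $l$. ∎

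**Remark 4.3.** Statement 1 covers every shift strategy that drives the strictly lower triangular part to zero. By compactness the iterates then approach the set of Schur forms, so their $\kappa$–corners are eventually nonsingular.

It also covers pencils $zA''(P)-A'(P)$ for which $A'A''^{-1}$ is a companion form. If $(S,T)$ is a generalized Schur form, then $ST^{-1}$ is a Schur form of $A'A''^{-1}$. Its upper right block is $(S_{12}-S_{11}T_{11}^{-1}T_{12})T_{22}^{-1}$. So for almost every $P$ we have $\operatorname{rank}S_{12}+\operatorname{rank}T_{12}\ge\kappa$, for every partition with diagonal blocks of order at least $\kappa$.

We now show that both values of $\kappa$ are attained. Let $\widehat C$ be $C(P)$ with its block rows and columns arranged in the order $1,2,m,3,m-1,\dots$, which is the ordering of [6]. Let $E$ be $[0,\dots,0,I_d]$ with its blocks arranged in the same way. Put $\tau=1+\|\widehat C\|_F^2$ and consider the Stein equation

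$$
\tau\,\Gamma-\widehat C^H\Gamma\widehat C=E^HE. \tag{4.1}
$$

Since $\sqrt\tau$ exceeds the spectral radius of $\widehat C$, this linear system has the unique solution

$$
\Gamma=\sum_{l\ge0}\tau^{-l-1}(E\widehat C^l)^H(E\widehat C^l).
$$

The matrices $E\widehat C^l$, $0\le l<m$, extract all the blocks of a vector, so $\Gamma$ is positive definite. Let $\Gamma=R^HR$ be its Cholesky factorization, and put $\widetilde C=R\widehat CR^{-1}$. This is a block CMV counterpart of the Szegő–Hessenberg matrices used for rootfinding in [1].

**Theorem 4.4.** *Let $m\ge3$. The maps $P\mapsto\widehat C$ and $P\mapsto\widetilde C$ are companion forms on $\mathbb C^{md^2}$, and the first is holomorphic. If $P_0$ is nonsingular, then outside a band of width $3d$ all QR iterates of $\widehat C$ have rank $2d$, and all QR iterates of $\widetilde C$ have rank $d$.*

*Proof.* The first assertion follows from Cramer's rule for (4.1) and the positivity of the Cholesky pivots.

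Consecutive block indices are at most two places apart in the new order. The dense block row of $C(P)$ is placed first, and that of $C(P)^{-1}$ is placed third. So $\widehat C$ and $\widehat C^{-1}$ vanish in all positions with $i-j\ge3d$. Upper triangular similarities preserve this pattern, and $A_{s+1}=R_sA_sR_s^{-1}$. Hence, for both forms and all $s$, the matrix $A_s^{-H}$ vanishes in the positions with $j-i\ge3d$. In these positions, for any scalar $c$, the iterate $A_s$ agrees with

$$
A_s-cA_s^{-H}=A_s^{-H}(A_s^HA_s-cI).
$$

The rank of this matrix does not depend on $s$.

For $\widehat C$ take $c=1$. We have $\widehat C^H\widehat C-I=F^HF-E^HE$, where $F$ is the first block row of $\widehat C$, and this has rank at most $2d$. For $\widetilde C$ take $c=\tau$. By (4.1), $\tau I-\widetilde C^H\widetilde C=R^{-H}E^HER^{-1}$, which has rank $d$. ∎

The generators of $A_s-cA_s^{-H}$ are updated by multiplication by $Q_s^H$, as in [6]. For $d=1$, the form $\widetilde C$ thus needs two generator vectors in place of four. Theorem 4.2 shows that rank one is out of reach of holomorphic forms, and rank zero is out of reach of all forms.

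**Remark 4.5.** For $d=1$ the condition on the degree in Theorem 4.2 reads $m\ge5$. It is sharp: for $m\le4$, the diagonal matrix of the roots is a holomorphic companion form on a suitable domain.

Complex coefficients are also essential for the bound $2d$. Replace adjoints by transposes, and $\|\widehat C\|_F^2$ by $\operatorname{tr}\widehat C^T\widehat C$, in the definition of $\widetilde C$. The result is a holomorphic form near the real polynomials that coincides with $\widetilde C$ on them.

Finally, the theorem bounds ranks rather than storage. The four generator vectors of a rank–two part may be related to each other, as they are for colleague matrices.

## 5. Conclusion and Future Work

We have determined the least rank of the QR fill–in over all companion forms in the sense of Definition 2.1, for almost all complex polynomials of degree at least $8d^2-10d+7$ and generic shifts. It is $2d$ for holomorphic forms and $d$ when conjugation is allowed. For scalar polynomials of degree at least five, the rank–two structure of [6] therefore cannot be improved by any holomorphic form.

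Three questions remain. The degree threshold is sharp for $d=1$, but we do not know whether it has to grow with $d$. Our proof does not cover linearizations of order larger than $md$, which carry additional eigenvalues. And all the results concern exact arithmetic. We have not analyzed the conditioning of $\widetilde C$, so it is open whether its smaller rank can be exploited in a backward stable rootfinder.
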